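# Predictive regression with many predictors: how far do finite means go?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shephard (2020) estimates a linear regression using the spatial sign of the predictors as an instrument. With a fixed number $p$ of predictors, finite means are enough for consistency. We ask how many observations are needed when $p$ is large. The errors have $r$-th moments, $1<r\le 2$, which are bounded only on average, and accuracy is the mean absolute error of the fitted values. For every full rank design, the minimax risk is of order $(p/n)^{1-1/r}$. It is attained by using the signs of all linear combinations of the predictors as instruments. Shephard's estimator, in a suitable norm, has risk at most of order $\sqrt p/n^{1-1/r}$, so it is rate optimal for every design when $r=2$. When $r<2$ it can fall short, yet no choice of leverage weights and Huber type losses is uniformly consistent with fewer observations. For $r<16/15$, a hardness hypothesis about Gaussian clustering implies that no polynomial time estimator is uniformly consistent, even when $n/p$ grows like a small power of $p$.

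## 1 Introduction

Take outcomes $Y_1,\dots,Y_n$ and predictors $x_1,\dots,x_n\in\mathbb R^p$, which may include an intercept. They obey the predictive regression
$$Y_j=x_j^{\mathsf T}\beta+U_j,\qquad \mathrm E[U_j]=0,\tag{1}$$
with errors that are independent given the predictors. The size of the errors, and the size of an estimation error $d\in\mathbb R^p$, are measured by
$$\sigma_r=\Big(\frac1n\sum_{j=1}^n\mathrm E|U_j|^r\Big)^{1/r},\qquad L(d)=\frac1n\sum_{j=1}^n|x_j^{\mathsf T}d|.\tag{2}$$
The risk of an estimator $b$ is $\mathrm E[L(b-\beta)]$. Throughout, $1<r\le2$ and $\gamma=1-1/r$. Since $\sigma_r$ is an average, the form of the heteroskedasticity is unrestricted.

Motivated by thick tailed financial data, Shephard (2020) proposed
$$\widehat\beta=\arg\min_b\sum_{j=1}^n\frac{(Y_j-x_j^{\mathsf T}b)^2}{\|x_j\|},\tag{3}$$
with the Euclidean norm. For one predictor, this is the instrumental variable estimator based on $\operatorname{sign}(x_j)$. It is consistent under finite means when $p$ is fixed. His guidance for growing $p$, a Berry–Esseen bound, needs third moments of the errors.

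This leaves a question. With little more than a mean available, how many observations does each predictor cost, and is $x/\|x\|$ the right multivariate version of the sign?

We compare (3), in a norm determined by the predictors, with the *all-signs estimator*
$$\widetilde\beta\in\arg\min_b\ \max_{u\in\mathbb R^p}\ \frac1n\sum_{j=1}^n\operatorname{sign}(x_j^{\mathsf T}u)\,(Y_j-x_j^{\mathsf T}b).\tag{4}$$
The two agree when $p=1$, and neither has a tuning constant. The answer has three parts.

1. **The statistical cost is the same for every design.** The minimax risk is $\sigma_r(p/n)^\gamma$ up to absolute constants, and $\widetilde\beta$ attains it. The risk of $\widehat\beta$ is at most $2\sigma_r\sqrt p\,n^{-\gamma}$, which matches when $r=2$.

2. **Robustifying the residuals does not close the gap.** For $r<2$, uniform consistency of $\widehat\beta$ takes $n\gg p^{r/(2r-2)}$, against $n\gg p$ for $\widetilde\beta$. At $r=5/4$ this is $p^{5/2}$ against $p$. Every linear estimator needs as many observations as $\widehat\beta$. So does every weighted Huber type estimator.

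3. **Near $r=1$ the obstacle is computational.** Assume the clustering hypothesis of Section 6, and let $r<16/15$. Then every polynomial time estimator has worst case risk that fails to vanish at $n=p^\nu$, for $1<\nu<3r/(18r-16)$. The hard data are i.i.d., uncontaminated, and have an exactly linear conditional mean.

Only the third part rests on an unproved hypothesis.

Section 2 explains the estimators and relates them to earlier work. Section 3 gives the assumptions, and Section 4 the risk bounds. Section 5 treats bounded influence estimators and Section 6 polynomial time estimators. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Where the estimators come from, and the literature

### 2.1 Ways of extending the sign

First, for $p=1$ both estimators equal $\sum_j\operatorname{sign}(x_j)Y_j/\sum_j|x_j|$. This is the Cauchy estimator of So and Shin (1999); see also Ibragimov, Kim and Skrobotov (2025). It satisfies
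$$L(\widehat\beta-\beta)=\Big|\frac1n\sum_{j=1}^n\operatorname{sign}(x_j)U_j\Big|.$$
The magnitudes of the predictors cancel, which makes $L$ the natural loss. Least squares has no such property. If $x=(\sqrt n,1,\dots,1)$, $U_1=\pm\sqrt n$ and the other errors vanish, then $\sigma_2=1$ and its loss exceeds $1/2$.

Second, one extension replaces $\operatorname{sign}(x)$ by $x/\|x\|$. We use the norm of Lewis (1978), computed by the iteration of Cohen and Peng (2015). The Cauchy–Schwarz step in Theorem 2(a) is the usual one for that norm. Letting the predictors determine their own norm is also standard in bounded influence regression (Krasker and Welsch, 1982).

Third, the other extension uses the scalar sign in every direction at once. This applies to conditional means the minimum distance idea of Yatracos (1985), developed for densities by Devroye and Lugosi (2001).

### 2.2 Relating the results to earlier work

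Fourth, $n^{-\gamma}$ is the rate for a scalar mean with $r$ moments (Devroye, Lerasle, Lugosi and Oliveira, 2016). For a vector mean, the optimal rate is attainable in polynomial time (Cherapanamjeri, Tripuraneni, Bartlett and Jordan, 2022). Theorem 7 indicates that regression is different.

Fifth, the closest work is the adaptive Huber regression of Sun, Zhou and Fan (2020), which Shephard singles out as a competitor. Under an average moment bound they obtain $\sqrt p\,n^{-\gamma}$, up to logarithms, for bounded and well conditioned fixed designs. They obtain $(p/n)^\gamma$ for sub-Gaussian designs with uniformly bounded conditional moments. Theorem 2 gives the faster rate with neither restriction. Theorem 5 shows that no deterministic tuning of the Huber loss can do so.

Tajdini, Lee, Scarlett and Jamieson (2026) study regression without a variance in root mean square prediction error. Their lower bound uses a particular coordinate design, on which their upper bound is tight once $n$ is roughly $p^3$. Our upper and lower bounds match for every design and every $n\ge p$. The change of loss is essential: under (2), one observation with leverage one can force a root mean square error of order $n^{1/r-1/2}$.

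Sixth, hiding a direction by matching Gaussian moments is due to Diakonikolas, Kane and Stewart (2017). Diakonikolas, Kong and Stewart (2019) use it for regression with adversarial contamination. Compton and Schramm (2026) study computational thresholds for adapting to the noise in regression. Our concern is bare consistency in a correctly specified model. The new ingredient is Theorem 6, a linear regression whose inverse regression, in the sense of Li (1991), is identically zero. Its Pareto scaling is in the spirit of Breiman (1965).

## 3 Assumptions and estimation of $\beta$

**Assumption 1 (Conditional assumptions).**

- **A1.** The $x_j$ are fixed and non-zero, and they span $\mathbb R^p$.
- **A2.** Model (1) holds with independent errors.

For a positive definite matrix $A$, write $\|x\|_A=(x^{\mathsf T}Ax)^{1/2}$.

**Theorem 1 (Lewis; Cohen and Peng).** Under A1, exactly one positive definite $A$ satisfies
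$$A=\Big(\frac1n\sum_{j=1}^n\frac{x_jx_j^{\mathsf T}}{\|x_j\|_A}\Big)^{-1}.\tag{5}$$
Iterating the right hand side converges to it geometrically.

*Proof.* Let the distance between $A$ and $A'$ be the least $t$ with $e^{-t}A\preceq A'\preceq e^tA$. This metric is complete. The two norms differ by a factor of at most $e^{t/2}$, so the right hand side of (5) is a contraction with ratio $1/2$. QED.

**Definition 1.** From now on, $\widehat\beta$ is (3) in the norm of Theorem 1. That is,
$$\widehat\beta=A\,\frac1n\sum_{j=1}^n\frac{x_jY_j}{\|x_j\|_A}.$$
The estimator $\widetilde\beta$ is any minimizer in (4).

Neither criterion is affected by a linear change of the predictor coordinates. So Shephard's centering plays no role when there is an intercept. Problem (4) is a linear program, but its number of constraints can be exponential in $p$.

## 4 Properties of $\widehat\beta$ and $\widetilde\beta$

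### 4.1 Conditional properties

**Theorem 2.** Under A1–A2, the following hold with an absolute constant $C$.

(a) $\widehat\beta$ is unbiased, and $\mathrm E[L(\widehat\beta-\beta)]\le2\sigma_r\sqrt p\,n^{-\gamma}$.

(b) For every $t>0$,
$$\mathrm E[L(\widetilde\beta-\beta)]\le C\sqrt{\frac pn}\Big(\frac1n\sum_{j}\mathrm E[U_j^21_{|U_j|\le t}]\Big)^{1/2}+\frac4n\sum_{j}\mathrm E[|U_j|1_{|U_j|>t}].\tag{6}$$
In particular, $\mathrm E[L(\widetilde\beta-\beta)]\le(C+4)\,\sigma_r(p/n)^\gamma$.

*Proof.* See Section 8.1.

No design allows a faster rate.

**Theorem 3.** For every design satisfying A1 and every estimator $b$,
$$\sup\mathrm E[L(b-\beta)]\ge\frac1{64}\Big(\frac pn\Big)^{\gamma}.$$
The supremum is over $\beta$ and over error laws satisfying A2 with $\sigma_r\le1$.

*Proof.* See Section 8.2.

Thus $\widetilde\beta$ is minimax up to a constant for all designs and all $r$ at once. At $r=2$ so is $\widehat\beta$, which justifies Shephard's weighting in finite samples when the errors have variances.

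### 4.2 Unconditional properties

**Theorem 4.** Let $(X_j,Y_j)$ be i.i.d., with $Y_j=X_j^{\mathsf T}\beta+U_j$ and $\mathrm E[U_j|X_j]=0$. Suppose A1 holds almost surely. Then Theorem 2 holds unconditionally, with $\sigma_r^r=\mathrm E|U_1|^r$, apart from the claim of unbiasedness, which remains conditional.

If the law changes with $n$, the errors are uniformly integrable and $p/n\to0$, then $\mathrm E[L(\widetilde\beta-\beta)]\to0$.

*Proof.* Condition on the predictors and use Jensen's inequality. Then (6) is at most $Ct\sqrt{p/n}+4\mathrm E[|U_1|1_{|U_1|>t}]$. Take $t=(n/p)^{1/4}$. QED.

**Remark 1.** Suppose some norm satisfies $\Pr(|X_1^{\mathsf T}d|\ge\|d\|_*)\ge q$ for all $d$. Complements of slabs have Vapnik–Chervonenkis (VC) dimension $O(p)$, so their frequencies converge uniformly when $p/n\to0$. With probability tending to one,
$$L(d)\ge\{q-o(1)\}\|d\|_*\quad\text{for all }d.$$
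Consistency in $L$ then gives consistency of the coefficients.

## 5 Bounded influence estimators

The usual remedy for thick tailed errors is to limit the influence of large residuals.

**Definition 2.** A *weighted Huber type estimator* is a minimizer of $\sum_j\ell_j(Y_j-x_j^{\mathsf T}b)$, where:

- each $\ell_j$ is even and convex, with a concave derivative $\psi_j$ on $(0,\infty)$;
- the $x_j$ whose $\ell_j$ is not constant span $\mathbb R^p$.

The $\ell_j$ may depend in any way on $j$, $r$, the moment bound and the whole design. They may not depend on the outcomes.

This covers least squares, least absolute deviations and Huber regression, with arbitrary weights and with thresholds that vary across observations. It includes (3) in every norm.

**Theorem 5.** Let $1<r<2$, and let $n$ be a multiple of $2p$. There is a design on which every weighted Huber type estimator $b$, and every estimator $b$ linear in the outcomes, satisfies
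$$\sup\mathrm E[L(b-\beta)]\ge c_r\min\{1,\sqrt p\,n^{-\gamma}\}.$$
The supremum is as in Theorem 3, and $c_r>0$ depends only on $r$.

*Proof.* See Section 8.3.

The bound is sharp. Its second term is attained by $\widehat\beta$. Its first is attained by least absolute deviations, whose loss is at most $2n^{-1}\sum_j|U_j|$ by the triangle inequality.

The proof is a dichotomy. A score that stays nearly linear is vulnerable to one large error. A score that bends is biased by skewed errors at the scale where it bends.

## 6 Polynomial time estimators

### 6.1 A regression with a flat inverse

Let $K\ge1$ be an integer, and put
$$\rho=\frac1{4K},\qquad W=1-4\sum_{i=1}^KB_i,\qquad B_i\overset{iid}{\sim}\text{Bernoulli}(\rho).\tag{7}$$
Then $\mathrm E[W]=0$ and $\mathrm E[W^2]\le4$. Also $\Pr(W=1)\ge3/4$, and otherwise $W\le-3$.

**Theorem 6.** For $1<\alpha<2$ there are a random variable $S$, independent of $W$, and a function $y$ such that $Y=y(S)$ satisfies
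$$\mathrm E[Y\mid SW]=SW,\qquad\mathrm E[SW\mid Y]=0.$$
Further, $|S|\ge1$, $\Pr(|S|>t)\le C_\alpha t^{-\alpha}$ and $|Y|\le C_\alpha|S|$, where $C_\alpha$ does not depend on $K$. The pair $(S,Y)$ can be simulated in time polynomial in $K$.

*Proof.* See Section 8.4.

So the regression of $Y$ on $SW$ has slope one, while the reverse regression vanishes. With finite variances this is impossible, since $\mathrm E[Y\cdot SW]$ would be both positive and zero. Here every moment below $\alpha$ is finite.

The scalar sign instrument is consistent for this law. The plan is to hide $SW$ in an unknown direction, so that the useful sign is hard to find.

### 6.2 Hardness of consistent estimation

For a unit vector $v\in\mathbb R^p$ and $\rho\in(0,1)$, let $Q_{v,\rho}$ be the law of
$$Z=\frac{\rho-B}{\sqrt\rho}\,v+G,\qquad B\sim\text{Bernoulli}(\rho),\quad G\sim N\big(0,\,I-(1-\rho)vv^{\mathsf T}\big),$$
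with $B$ and $G$ independent. This is an imbalanced mixture of two Gaussians, standardized to have mean zero and identity covariance. Algorithms may be randomized, and their running time counts operations on real numbers.

**Assumption 2 (Clustering hypothesis).** Fix $0<a<1/2$ and $\eta>0$. Let $\rho\asymp p^{-a}$ and $N\le\rho\,p^{3/2-\eta}$, and let $v$ be uniform on the sphere. No polynomial time algorithm, given $N$ draws from $Q_{v,\rho}$, returns a unit vector $\widehat v$ with $\Pr(\widehat v^{\mathsf T}v\ge0.99)\ge1/2$ for all large $p$.

This is an imbalanced version of the planted vector and clustering problems of Mao and Wein (2021) and Davis, Díaz and Wang (2021). Imbalanced clusters are studied by Eppert, Mukherjee and Ghoshdastidar (2025). Section 6.3 gives evidence for the hypothesis.

**Theorem 7.** Suppose Assumption 2 holds. Let
$$1<r<\frac{16}{15},\qquad1<\nu<\frac{3r}{18r-16},\qquad n=\lceil p^\nu\rceil.$$
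There is a $c>0$, depending only on $r$ and $\nu$, such that every polynomial time estimator $b$ has
$$\limsup_{p\to\infty}\ \sup\ \mathrm E[L(b-\beta)]\ge c.$$
The supremum is over i.i.d. laws as in Theorem 4 with $\mathrm E[X_1]=0$, $\mathrm{Var}(X_1)=I$ and $\mathrm E|U_1|^r\le1$.

*Proof.* See Section 8.5.

On the same laws, $\widetilde\beta$ has risk $O(p^{-(\nu-1)\gamma})$.

### 6.3 Evidence for the hypothesis

An algorithm that recovers $v$ also distinguishes $Q_{v,\rho}$ from $N(0,I)$, by averaging $|\widehat v^{\mathsf T}Z|$ over fresh draws. The customary evidence that such a test is hard is the failure of low degree polynomials (Kunisky, Wein and Bandeira, 2019).

**Theorem 8.** With the parameters of Assumption 2, there is an $\eta'>0$ for which the following holds. Let $F$ be any polynomial in the $N$ draws, of degree at most $p^{\eta'}$, with mean zero and variance one under $N(0,I)$ sampling. Then its mean under $Q_{v,\rho}$ sampling, averaged over $v$, is $o(1)$ uniformly in $F$.

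*Proof.* See Section 8.6, which follows the standard calculation in Mao and Wein (2021).

The known lattice methods that escape such bounds need exponentially thin clusters (Zadik, Song, Wein and Bruna, 2022). Here the thickness is $\sqrt\rho$, which is only polynomially small.

## 7 Conclusions

Shephard's weighting, in the Lewis norm, is rate optimal for every design when the errors have variances. Without variances, no linear or weighted Huber type estimator is uniformly consistent with fewer observations. Using all signs does better: uniform integrability and $p/n\to0$ are then enough. Close to $r=1$, the clustering hypothesis rules out an efficient estimator with that guarantee.

The computational picture is incomplete. We do not know whether the minimax rate is attainable in polynomial time for $16/15\le r<2$. We do not claim that the exponents in Theorem 7 are sharp.

## 8 Appendix

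The constants $c,C>0$ may change from line to line.

### 8.1 Proof of Theorem 2

Let $\epsilon_j$ be independent random signs, independent of the errors.

(a) Unbiasedness follows from (5). Put $g_j=A^{1/2}x_j/\|x_j\|_A$, a unit vector, and
$$d=A^{-1/2}(\widehat\beta-\beta)=\frac1n\sum_jg_jU_j.$$
By (5), $n^{-1}\sum_j\|x_j\|_Ag_jg_j^{\mathsf T}=I$. Taking traces gives $n^{-1}\sum_j\|x_j\|_A=p$. By Cauchy–Schwarz,
$$L(\widehat\beta-\beta)=\frac1n\sum_j\|x_j\|_A\,|g_j^{\mathsf T}d|\le\sqrt p\,\|d\|_2.$$
Symmetrization and $r\le2$ give
$$\mathrm E\|d\|_2\le\frac2n\mathrm E\Big\|\sum_j\epsilon_jg_jU_j\Big\|_2\le\frac2n\mathrm E\Big(\sum_jU_j^2\Big)^{1/2}\le\frac2n\Big(\sum_j\mathrm E|U_j|^r\Big)^{1/r}=2\sigma_rn^{-\gamma}.$$

(b) For $e\in\mathbb R^n$, define the seminorm
$$D(e)=\max_u\frac1n\sum_j\operatorname{sign}(x_j^{\mathsf T}u)\,e_j.$$
It is at most $n^{-1}\sum_j|e_j|$. When $e_j=x_j^{\mathsf T}d$, taking $u=d$ shows that it equals $L(d)$. So the criterion in (4) is coercive and has a minimizer. Its value there is at most $D(U)$, and the triangle inequality gives
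$$L(\widetilde\beta-\beta)\le2D(U).$$

If a class of subsets of $\{1,\dots,n\}$ has VC dimension at most $p$, then for fixed $e$,
$$\mathrm E\sup_{I}\Big|\sum_{j\in I}\epsilon_je_j\Big|\le C\sqrt p\,\|e\|_2.$$
This is Dudley's entropy bound combined with Haussler's covering bound, under the measure proportional to $e_j^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). It applies to the sets $\{j:x_j^{\mathsf T}u>0\}$, and each sign vector is a difference of two of their indicators.

Symmetrization gives $\mathrm E[D(U)]\le2\mathrm E[D(\epsilon_1U_1,\dots,\epsilon_nU_n)]$. Split each $U_j$ according to whether $|U_j|\le t$. Bound the small part by the VC inequality, given $U$, and the large part by its mean absolute value. Jensen's inequality yields (6).

The two averages in (6) are at most $t^{2-r}\sigma_r^r$ and $t^{1-r}\sigma_r^r$. Take $t=\sigma_r(n/p)^{1/r}$. QED.

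### 8.2 Proof of Theorem 3

Put $T=(n/p)^{1/r}$ and $\varepsilon=\frac12(p/n)^\gamma$. Draw $\beta$ uniformly from the symmetric convex body $\{L\le\varepsilon\}$. Let $h_j=x_j^{\mathsf T}\beta$ and $s_j=\mathrm E|h_j|$, so that $\sum_js_j\le n\varepsilon$.

Each $h_j$ has a symmetric log-concave density. A non-negative variable with a log-concave density has second moment at most twice its squared mean (Karlin, Proschan and Barlow, 1961). Hence $\mathrm E[h_j^2]\le2s_j^2$.

Given $\beta$, let $Y_j=T(N_j^+-N_j^-)$, where the $N_j^\pm$ are independent Poisson variables with means $\max(\pm h_j,0)/T$. Then A2 holds.

A Poisson variable $N$ with mean $\lambda$ has $\mathrm E|N-\lambda|\le2\lambda$ and variance $\lambda$. Hölder's inequality gives $\mathrm E|N-\lambda|^r\le2\lambda$. So for every $\beta$ in the body,
$$\sigma_r^r\le2T^{r-1}\varepsilon=1.$$

Let $P$ be the joint law of $\beta$ and the counts. Let $P_0$ keep the law of $\beta$, but make the counts independent of it, with means $s_j/(2T)$. The Kullback–Leibler divergence is
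$$\mathrm{KL}(P\|P_0)=\frac1T\sum_j\mathrm E\Big[|h_j|\log\frac{2|h_j|}{s_j}\Big]\le\frac1T\sum_js_j\log\frac{2\mathrm E[h_j^2]}{s_j^2}\le\frac{n\varepsilon}T\log4=p\log2.$$
The first inequality is Jensen's, under the law of $h_j$ weighted by $|h_j|/s_j$.

We finish with the volume form of Fano's argument. The event $\mathcal A=\{L(b-\beta)\le\varepsilon/16\}$ has $P_0(\mathcal A)\le16^{-p}$. Data processing gives
$$P(\mathcal A)\,p\log16-\log2\le p\log2.$$
So $P(\mathcal A)\le1/2$, and the average risk is at least $\varepsilon/32$. QED.

### 8.3 Proof of Theorem 5

**The design.** By Kashin's theorem (Kashin, 1977; Szarek, 1978), there is an absolute $\kappa\in(0,1]$ such that, for every $p$, some orthogonal matrix $O$ satisfies
$$\|d\|_1+\|Od\|_1\ge\kappa\sqrt{2p}\,\|d\|_2\quad\text{for all }d\in\mathbb R^p.$$
Let $\mathcal E=\{(d,Od)\}\subset\mathbb R^{2p}$, so that $\mathcal E^\perp=\{(d,-Od)\}$. Every $z$ in either space has $\|z\|_1\ge\kappa\sqrt p\,\|z\|_2$.

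The design repeats each row of $I$ and of $O$ exactly $m=n/(2p)$ times, giving $2p$ groups indexed by $g$. If $a\in\mathcal E$ lists the errors in the fitted values of the groups, then
$$L(b-\beta)=\frac{\|a\|_1}{2p}\ge\frac{\kappa\|a\|_2}{2\sqrt p}.\tag{8}$$

**Linear estimators.** If $b=\sum_jc_jY_j$ has finite worst case risk, then $\sum_jc_jx_j^{\mathsf T}=I$. Taking traces, some $j$ has $\|c_j\|_2\ge p/n$. Let that error be $\pm n^{1/r}$ and the others zero. By (8), the loss is at least $\frac\kappa2\sqrt p\,n^{-\gamma}$.

**A basic inequality.** Now take an estimator from Definition 2, and set $\beta=0$. The class is closed under rescaling the outcomes, so it suffices to bound the worst case risk $R$ over $\sigma_r\le2$. Theorem 3 covers $p<8/\kappa^2$, so assume $p\ge8/\kappa^2$.

Each $\psi_j$ is odd and non-decreasing, and $\psi_j(t)/t$ is non-increasing on $(0,\infty)$. Hence, for $|u|\ge1$ and any subgradient $\psi_j(u')$,
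$$|\psi_j(u')-\psi_j(u)|\le2\psi_j(1)\,|u'-u|.\tag{9}$$
To check this, let $u\ge1$. If $u'>0$, the left side is at most $|u'-u|\,\psi_j(u)/u$. If $u'\le0$, it is at most $\psi_j(1)\{u+\max(u,|u'|)\}$.

Put $w_g=\sum_{j\in g}\psi_j(1)$. By the spanning condition, at least $p$ of these are positive. Let $J$ hold the $k=\lfloor\kappa^2p/4\rfloor\ge\kappa^2p/8$ groups with the largest $w_g$, and let $w_*=\min_{g\in J}w_g>0$. For $z\in\mathcal E^\perp$,
$$\kappa\sqrt p\,\|z\|_2\le\sqrt k\,\|z\|_2+\sqrt{2p}\,\|z_{J^c}\|_2,\qquad\text{so}\qquad\|z\|_2\le\frac3\kappa\|z_{J^c}\|_2.\tag{10}$$

Consider errors that take finitely many values, satisfy $|U_j|\ge1$, and are symmetric in the groups outside $J$. Define $\mu_g=\sum_{j\in g}\mathrm E[\psi_j(U_j)]$, which vanishes outside $J$.

The first order condition says that the group sums of suitable subgradients $\psi_j(U_j-a_g)$ form a vector in $\mathcal E^\perp$. Its expectation $z$ is also in $\mathcal E^\perp$, and (9) gives $|z_g-\mu_g|\le2w_g\mathrm E|a_g|$.

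Outside $J$ this yields $\|z_{J^c}\|_2\le2w_*\mathrm E\|a\|_2$. By (10), $\|z\|_2\le(6/\kappa)w_*\mathrm E\|a\|_2$. Inside $J$ we have $|\mu_g|/w_g\le|z_g|/w_*+2\mathrm E|a_g|$. Together with (8),
$$\mathrm E[L(b)]\ge\frac c{\sqrt p}\Big\{\sum_{g\in J}(\mu_g/w_g)^2\Big\}^{1/2}.\tag{11}$$
This did not require mean zero errors in $J$.

For $g\in J$, put $\phi_g(t)=\sum_{j\in g}\psi_j(t)/(tw_g)$, and let $\phi$ be the average of the $\phi_g$ over $J$. These functions are non-increasing and equal one at $t=1$. Let $T$ be the largest power of two not exceeding $n^{1/r}$. Errors left unspecified below are independent random signs.

**Case 1: $\phi(T)\ge1/2$.** Some $g\in J$ and $j\in g$ have $\psi_j(T)\ge Tw_g/(2m)$. Let $U_j=\pm T$ with equal probability, so $\sigma_r^r\le2$. Applying (11) conditionally on $U_j=T$ gives
$$R\ge\frac{cT}{m\sqrt p}\ge c\sqrt p\,n^{-\gamma}.$$

**Case 2: $\phi(T)<1/2$.** Fix $t\in\{1,2,4,\dots,T/2\}$, and put
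$$l=\max(1,\lfloor kt^{-r}\rfloor),\qquad q=\min(1,kt^{-r}).$$
Select the $l$ groups of $J$ with the largest $\phi_g(t)-\phi_g(2t)$. In them, let each error be $t$ with probability $2q/3$, $-2t$ with probability $q/3$, and a random sign otherwise.

These errors have mean zero. Since $lq\le kt^{-r}$, they satisfy $\sigma_r^r\le2$. In the selected groups,
$$\mu_g/w_g=\tfrac23\,qt\,\{\phi_g(t)-\phi_g(2t)\}.$$
So (11) gives $R\ge c\sqrt{l/p}\;qt\,\{\phi(t)-\phi(2t)\}$.

The factor $\sqrt{l/p}\,qt$ is at least $ct^{1-r/2}$ when $t^r\le k$, and at least $c\sqrt p\,t^{1-r}$ otherwise. In both cases,
$$\phi(t)-\phi(2t)\le CR\,\big(t^{r/2-1}+t^{r-1}/\sqrt p\big).$$
Sum over $t$. The left side telescopes to more than $1/2$. Since $1<r<2$, the two geometric series give $1/2\le C_rR\,(1+n^\gamma/\sqrt p)$. QED.

### 8.4 Proof of Theorem 6

Let $k(s)=\operatorname{sign}(s)|s|^{-\alpha}1_{|s|\ge1}$. Define an even function $f$ and an odd function $e$ by
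$$s f(s)=\mathrm E\big[k(s/W)/|W|\big],\qquad e(s)=\mathrm E\big[\operatorname{sign}(W)\,k(s/W)\big].$$
Both vanish on $(-1,1)$, because $|W|\ge1$.

Write $\pi=\Pr(W=1)$. As $W$ has mean zero, $\mathrm E[|W|1_{W<0}]=\pi$. Its negative values are at most $-3$, so $\mathrm E[|W|^{\alpha-1}1_{W<0}]\le3^{\alpha-2}\pi$. Hence, for $s\ge1$,
$$\tfrac34(1-3^{\alpha-2})\,s^{-\alpha}\le sf(s)\le s^{-\alpha},\qquad0\le e(s)\le4s^{-\alpha}.$$
Let $S$ have density proportional to $f$, and put $y=e/f$. The stated bounds follow. Rejection sampling from a Pareto law simulates $S$, and $f$ and $e$ are sums of $K+1$ terms.

Up to a common constant, $SW$ has density $\mathrm E[f(h/W)/|W|]$ at $h$, and the measure $\mathrm E[Y1_{SW\in dh}]$ has density $\mathrm E[e(h/W)/|W|]$. Let $W'$ be an independent copy of $W$. Then
$$h\,\mathrm E\Big[\frac{f(h/W)}{|W|}\Big]=\mathrm E\Big[\frac{\operatorname{sign}(W)}{|W'|}\,k\Big(\frac h{WW'}\Big)\Big]=\mathrm E\Big[\frac{\operatorname{sign}(W')}{|W|}\,k\Big(\frac h{WW'}\Big)\Big]=\mathrm E\Big[\frac{e(h/W)}{|W|}\Big].$$
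This proves $\mathrm E[Y|SW]=SW$. The other identity holds because $W$ has mean zero and is independent of $(S,Y)$. QED.

### 8.5 Proof of Theorem 7

We turn draws from $Q_{v,\rho}$ into a regression sample whose coefficient points along $v$. Constants here depend only on $r$ and $\nu$.

**Parameters.** The upper limit on $\nu$ says that $\nu(1+8\gamma)<3/2$. Choose $\theta>4\gamma$ with $\nu(1+2\theta)<3/2$. Then choose $\alpha\in(3/2,2)$ with $\theta(\alpha-1)/(2\alpha)>\gamma$. Put
$$K=\lceil n^\theta\rceil,\qquad\rho=\frac1{4K},\qquad T=K^{1/(2\alpha)},\qquad\omega=2T\sqrt\rho=T^{1-\alpha}.$$
Then $n^\gamma\omega\to0$. We use $N=n(K+2)$ draws. Since $N/\rho=O(p^{\nu(1+2\theta)})$ and $\nu\theta<1/4$, Assumption 2 applies.

**One observation.** Simulate $(S,Y)$ from Theorem 6. Let $(\bar S,\bar Y)=(S,Y)$ if $|S|\le T$, and $(0,0)$ otherwise. From $K+2$ fresh draws, form
$$X=\frac{\bar S}T\,\frac{Z_1+\dots+Z_K}{\sqrt K}+\sqrt{1-\frac{\bar S^2}{T^2}}\;\frac{Z'-Z''}{\sqrt2}.$$
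The pair $(X,\bar Y)$ is computed without knowing $v$.

The squared coefficients sum to one. So $X$ has mean zero and identity covariance. Moreover, its Gaussian part has the law of $G$ and is independent of $S$ and of the cluster labels.

Put $\beta=2Tv$. With $W$ formed from the labels as in (7), and $g$ an independent standard normal,
$$H=X^{\mathsf T}\beta=\bar SW+\Delta+\omega g,\qquad\Delta=2\sqrt{T^2-\bar S^2}\;\frac{B''-B'}{\sqrt{2\rho}}.$$
The part of $X$ orthogonal to $v$ is standard normal and independent of $(H,\bar Y)$.

We have $\mathrm E|\Delta|\le2\omega$. Also $\mathrm E|\Delta|^r\le CT^{r-\alpha(2-r)}\le C$, because $\alpha>3/2$ and $r<16/15$. As $r<\alpha$, both $H$ and $\bar Y$ have bounded $r$-th moments.

**The conditional mean is nearly linear.** Let
$$\delta=H-\mathrm E[\bar Y|X]=H-\mathrm E[\bar Y|H].$$
Then $\mathrm E|\delta|^r\le C$. For any function $\varphi$ with $|\varphi|\le1$, Theorem 6 gives
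$$\mathrm E[(SW-Y)\,\varphi(SW+\omega g)]=0.$$
On the event $\mathcal G=\{|S|\le T,\ B'=B''\}$ we have $H=SW+\omega g$ and $\bar Y=Y$. Subtracting the last display,
$$\mathrm E[(H-\bar Y)\varphi(H)]\le\omega+\mathrm E\big[(|SW|+|Y|+|H|+|\bar Y|)1_{\mathcal G^c}\big]\le C(\omega+T^{1-\alpha}+\rho).$$
Choosing $\varphi(H)=\operatorname{sign}(\delta)$ shows that $\mathrm E|\delta|\le C\omega$.

**Making it exactly linear.** Given $(X,\bar Y)$, let $\Xi=\delta/q$ with probability $q=\min(1,|\delta|n^{-1/r})$, and let $\Xi=0$ otherwise. Put $Y^*=\bar Y+\Xi$. Then $\mathrm E[Y^*|X]=X^{\mathsf T}\beta$ exactly, and
$$\mathrm E|\Xi|^r\le\mathrm E|\delta|^r+n^\gamma\,\mathrm E|\delta|\le C.$$
So the error $Y^*-X^{\mathsf T}\beta$ has $r$-th moment at most $C_0^r$, for some constant $C_0$.

In $n$ independent copies, the probability that any $\Xi$ is non-zero is at most $n^\gamma\mathrm E|\delta|\to0$. Thus the computable sample equals a correctly specified sample with probability tending to one.

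**Recovering $v$.** Suppose a polynomial time estimator has worst case risk below $1/(64C_0)$ for all large $p$. Apply it to the pairs $(X_j,\bar Y_j/C_0)$, and multiply its output by $C_0$ to obtain $b$. By Markov's inequality, $L(b-\beta)\le1/16$ with probability at least $3/4-o(1)$.

Write any $d$ as $d_1\beta+d_\perp$ with $d_\perp\perp v$, and put $\|d\|_*=(|d_1|+\|d_\perp\|_2)/2$. Then
$$X^{\mathsf T}d=d_1H+\|d_\perp\|_2\,g',$$
where $g'$ is standard normal and independent of $H$. Since $|SW|\ge1$, we have $\Pr(|H|\ge1/2)\to1$. Also $\Pr(g'\ge1/2)>0.3$, and $g'$ is symmetric. So $\Pr(|X^{\mathsf T}d|\ge\|d\|_*)\ge0.3$ for all $d$, once $p$ is large.

By Remark 1, $L(d)\ge\|d\|_*/4$ for all $d$, with probability tending to one. Hence, with probability at least $3/4-o(1)$,
$$b=2T(1+d_1)v+d_\perp,\qquad|d_1|+\|d_\perp\|_2\le1/2.$$
As $T\to\infty$, the unit vector $b/\|b\|_2$ then has inner product with $v$ tending to one. This contradicts Assumption 2. QED.

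### 8.6 Proof of Theorem 8

Let $\xi=v^{\mathsf T}Z$. Let $c_i$ be the expectation of the $i$-th orthonormal Hermite polynomial at $\xi$. Then $c_0=1$ and $c_1=c_2=0$.

That polynomial is $x\mapsto\mathrm E[(x+\sqrt{-1}\,g')^i]/\sqrt{i!}$, with $g'$ standard normal. Also $|\xi|\le1+|g|+B\rho^{-1/2}$, with $g$ standard normal. Hence $c_i^2\le\rho^2(C/\rho)^i$ for $i\ge3$.

Let $u$ be the inner product of two independent uniform unit vectors. Expand the likelihood ratio in Hermite polynomials and apply Cauchy–Schwarz. The squared mean of $F$ is at most
$$\sum_{3\le k\le p^{\eta'}}a_k\,\mathrm E[u^k],$$
where $a_k$ is the coefficient of $z^k$ in $(1+\sum_{i\ge3}c_i^2z^i)^N$.

A term of degree $k$ involves $s\le k/3$ draws. They can be chosen in at most $N^s$ ways, and there are at most $2^k$ ordered partitions of $k$ in all. So
$$a_k\le(2C/\rho)^k\max(1,N\rho^2)^{k/3}.$$
Since $|\mathrm E[u^k]|\le(k/p)^{k/2}$, the $k$-th term is at most
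$$\Big[2C\,p^{(\eta'-1)/2}\max\{\rho^{-1},(N/\rho)^{1/3}\}\Big]^k.$$
The bracket tends to zero when $\eta'<\min(1-2a,\,2\eta/3)$. QED.
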